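# Trajectory Accuracy Determines the Lyapunov Exponents of a Learned Dynamic Model above a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic models of robots are often fine-tuned on whole trajectories, in the hope that a model which tracks the robot cannot be more chaotic than the robot. However, this loss contains no derivatives, and Lyapunov exponents are unstable under perturbation. We ask how much of the Lyapunov spectrum is determined by trajectory accuracy. Suppose that the true and learned transition functions are $L$-Lipschitz and have $s$ bounded derivatives, in any dimension and under any sequence of actions. We prove that, at almost every start state from which the predictions stay within $\epsilon$ of the truth, the two systems have exactly the same exponents, in the same directions, above $(\ln L)/s+O(1/\ln(1/\epsilon))$. Below $(\ln L)/s$, every pair of spectra occurs for every $\epsilon$. We also give a finite-horizon version in terms of the trajectory loss, with constants that do not depend on the horizon.

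## I. Introduction

An open-loop planner feeds a learned model its own predictions for many steps, so it needs a model that does not amplify errors more than the robot does. Schramm, Sintov and Boularias [1] traced failures of transfer between soft robotic hands to models with large Lyapunov exponents, and proposed two remedies. The first, cumulative residuals, removes feedback from the new network. The resulting exponent is the larger of the source model's exponent and the logarithm of a discount factor. The second, trajectory fine-tuning, keeps the feedback and applies the loss to whole rollouts. It is meant to penalize large exponents, but it comes without a guarantee.

In this paper, we ask what that guarantee is. *If a model has a long time before divergence, which Lyapunov exponents of the true system must it have?*

Perturbation theory does not answer this question. Two products of nearby Jacobians can grow at very different rates, even along the same trajectory (Section VI). Nevertheless, at almost every start state from which the model never diverges,

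$$\max\{\lambda_{\hat f}(x,v),\tau\}=\max\{\lambda_f(x,v),\tau\}\quad\text{for every direction }v,$$

where $\tau=(\ln L)/s+O(1/\ln(1/\epsilon))$ (Theorem 3). The equality is exact although the tolerance $\epsilon$ is positive. It has the same form as the guarantee for cumulative residuals, with $L^{1/s}$ acting as the discount factor, but it places no restriction on feedback. Theorem 2 gives the finite-horizon statement. Theorem 4 shows that $(\ln L)/s$ is optimal and describes all pairs of spectra that accurate trajectories allow.

The key idea is a volume count. On the start states where the two systems agree, following both requires hardly more smooth charts than following one. Extra expansion in the model can therefore occur only on a set of small volume.

## II. Problem Statement

The state space is $\mathbb R^N$, and the start state is uniform on $Q=[0,1]^N$. Fix an arbitrary sequence of actions $\mu_1,\mu_2,\dots$. The true system has transitions $f_k=f(\cdot,\mu_k)$ and rollouts $f^n=f_n\circ\dots\circ f_1$. The model has $\hat f_k$ and $\hat f^n$. No invertibility, ergodicity or hyperbolicity is assumed.

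Let $e_n(x)=|\hat f^n(x)-f^n(x)|$. The time before divergence and the trajectory loss are

$$t(x,\epsilon)=\sup\{n: e_k(x)\le\epsilon\text{ for all }k\le n\},\qquad \mathcal L_n=\int_Q\frac1n\sum_{k=1}^n e_k(x)^2\,dx .$$

The loss in [1] uses weights $1/k$ in place of $1/n$, so its expectation bounds $\mathcal L_n$ up to normalization. The exponent in a direction $v\neq0$ is

$$\lambda_f(x,v)=\limsup_{n\to\infty}\frac1n\ln|Df^n(x)v| .$$

The spectrum consists of the numbers

$$\lambda_{f,i}(x)=\min_{\dim V=N-i+1}\ \max_{v\in V\setminus\{0\}}\lambda_f(x,v),\qquad 1\le i\le N,$$

and $\lambda_f(x)=\lambda_{f,1}(x)$ is the top exponent. Each system is linearized along its own trajectory. The problem is to compare the exponents of $f$ and $\hat f$, given only $t(x,\epsilon)$ or $\mathcal L_n$.

## III. Related Works

### A. Exponents of Learned Models

The bound in [1] concerns one-step error and evaluates both Jacobians along the same trajectory. Berry and Das [2] study the exponents of reconstructed systems through embeddings and semicontinuity. Park et al. [3] observe wrong exponents in models with small one-step error, and add a Jacobian loss. Wang [4] notes that shadowing does not control the tangent dynamics, and uses continuity at a fixed horizon instead.

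For trajectory losses, Janvier and Meunier [5] expand a two-step loss and find Jacobian terms in it. Singh [6] reports that longer training rollouts lower the growth rate of a learned robot simulator. We know of no earlier comparison of the two spectra that uses only trajectory errors and is uniform in the horizon.

### B. Exponents of Volume-Typical Points

The ratio $(\ln L)/s$ comes from Yomdin's theory of volume growth [7], [8]. Burguet identified it as the threshold for the statistical behavior of typical points of surface diffeomorphisms [9], and attained it in an interval example [10]. Ben Ovadia and Burguet [11] construct invariant measures in higher dimensions when the $k$-th exponent exceeds a threshold of order $k^2/(s-1)$.

The closest result to ours is [9, Theorem 2]. For a $C^\infty$ diffeomorphism, almost every point of a set whose iterates shrink to diameter zero has a nonpositive top exponent. This corresponds to tracking a single reference trajectory with vanishing error. We compare two arbitrary systems at a fixed tolerance, and obtain equality in every direction. In dimension one, Bruin and Luzzatto [12] showed that the sign of the exponent of an invariant measure is preserved by conjugacy, under regularity assumptions.

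### C. Semialgebraic Methods

Our subdivision into charts follows [7], [8]. Lemma 1 is a weighted form of the covering estimates of Yomdin and Comte [13]. Gram determinants of linearized trajectories and time blocks of logarithmic length also appear in the entropy bounds of Tang and Li [14], who build on Luo and Yang [15]. Our contribution to the method is the comparison of two such determinants in Lemma 3, and the change of block length that makes Theorem 3 exact.

## IV. Proposed Analysis

**Assumptions.** Fix an integer $s\ge2$ and numbers $L>1$, $c>0$. Every $f_k$ and $\hat f_k$ is $C^s$ on $\mathbb R^N$. Its first derivative has norm at most $L$, and its derivatives of orders $2,\dots,s$ have norm at most $c$. Norms are Euclidean operator norms. All statements remain true with $f$ and $\hat f$ exchanged.

**Definitions.** Put $\gamma=L^{1/s}$. For a map $g$ on $Q$, let $\|g\|_s=\max_{1\le i\le s}\sup\|D^ig\|$. For a matrix $M$ with $N$ columns, let

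$$J(M)=\det(I+M^TM)^{1/2}.$$

Then $J(M)$ bounds every product of singular values of $M$, and $J(M')\le(1+\|M-M'\|)^NJ(M)$. The letter $C$ denotes constants that depend only on $N$ and $s$.

### A. The Top Exponent with Two Derivatives

We begin with an elementary case that has explicit, dimension-free constants. The remainder estimate in its proof is the classical one from stability theory.

**Theorem 1.** *Let $\tau=\frac12\ln(L+8c\epsilon)$. At every Lebesgue density point $x$ of $A=\{x\in Q:t(x,\epsilon)=\infty\}$,*

$$\max\{\lambda_{\hat f}(x),\tau\}=\max\{\lambda_f(x),\tau\}.$$

*Proof.* Take $\Gamma$ with $\ln\Gamma>\max\{\lambda_f(x),\tau\}$. Put $\beta=c/(\Gamma^2-L)$ and $u=\sqrt{2\epsilon/\beta}$. Then $4\epsilon/u=\sqrt{8\epsilon\beta}<1$. Choose $\theta\in(0,1)$ such that $\alpha=4\epsilon/((1-\theta)u)<1$.

By density, there is $r_0>0$ such that, for $r\le r_0$, every point of the closed ball $B(x,r)$ lies within $\theta r$ of $A\cap B(x,r)$. Hence every matrix $M$ satisfies

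$$(1-\theta)r\|M\|\le\sup\{|Mh|:|h|\le r,\ x+h\in A\}.\tag{1}$$

Choose $b\ge u/r_0$ with $\|Df^k(x)\|\le(1-\alpha)b\Gamma^k$ for all $k\ge0$. We prove $\|D\hat f^n(x)\|\le b\Gamma^n$ by induction. The case $n=0$ is clear.

Assume the bound for $k<n$, and let $|h|\le r=u/(b\Gamma^n)$. The remainders $R_k=|\hat f^k(x+h)-\hat f^k(x)-D\hat f^k(x)h|$ satisfy

$$R_0=0,\qquad R_{k+1}\le LR_k+\tfrac c2(b\Gamma^kr)^2\quad(k<n).$$

Summing gives $R_n\le\beta u^2/2=\epsilon$, and the same holds for $f$. If $x+h\in A$, it follows that $|(D\hat f^n(x)-Df^n(x))h|\le4\epsilon$. By (1), $\|D\hat f^n(x)-Df^n(x)\|\le\alpha b\Gamma^n$, which completes the induction.

Thus $\lambda_{\hat f}(x)\le\max\{\lambda_f(x),\tau\}$. Exchanging the systems proves the theorem. ∎

This argument cannot reach the lower exponents, because moving $h$ slightly to meet $A$ introduces a component in the fastest direction. We therefore replace balls by curved charts.

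### B. Counting Charts with Weights

We use the following standard facts.

**(F1)** [16] A set defined by a fixed first-order formula over the reals, with real parameters, is semialgebraic, and its complexity is bounded in terms of the formula. A countable semialgebraic set is finite. A semialgebraic map with finite fibers preserves dimension.

**(F2)** (Yomdin–Gromov algebraic lemma [8]; see [17, §1.1].) A semialgebraic set $X\subset[0,1]^d$ of dimension $k$ is the union of the images of finitely many $C^r$ maps $(0,1)^k\to X$. Their number, and their derivatives up to order $r$, are bounded in terms of $d$, $r$ and the complexity of $X$. In particular, $X$ is rectifiable and its Hausdorff measure $\mathcal H^k(X)$ is bounded in the same terms.

**Lemma 1.** *Let $P:\mathbb R^N\to\mathbb R^d$ be a polynomial map of degree less than $s$, with $d\le2N$. Some translate $\mathcal G$ of the grid of closed unit cubes satisfies*

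$$\sum_{B\in\mathcal G,\ B\cap P(Q)\ne\emptyset}\ \max_{y\in Q\cap P^{-1}(B)}\frac1{J(DP(y))}\le C .$$

*Proof.* Order $Q$ lexicographically by $(J(DP(y)),y_1,\dots,y_N)$. Every nonempty compact subset has a least point. For $I\subset\{1,\dots,d\}$, let $P_I$ consist of the coordinates of $P$ indexed by $I$. Let $T_I$ be the set of $y\in Q$ that are least in some neighborhood of $y$ within the fiber $Q\cap P_I^{-1}(P_I(y))$.

By (F1), $T_I$ is semialgebraic of bounded complexity. Each point of $T_I$ is the least point of its fiber in some ball with rational center and radius. The fibers of $P_I|_{T_I}$ are therefore countable, hence finite. So $\dim T_I\le|I|$, and $\mathcal H^{|I|}(T_I)\le C$ by (F2).

Consider the grid with vertices $a+\mathbb Z^d$. For a cube $B$ that meets $P(Q)$, let $y_B$ be the least point of $Q\cap P^{-1}(B)$. It attains the maximum in the statement. Put $I=\{i:P_i(y_B)\in a_i+\mathbb Z\}$. The other coordinates of $P(y_B)$ lie in the interiors of the corresponding sides of $B$. Nearby points of the same $P_I$-fiber thus remain in $P^{-1}(B)$, which shows that $y_B\in T_I$.

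A point equals $y_B$ for at most $2^d$ cubes, so the sum is at most

$$2^d\sum_I\ \sum_{y\in T_I,\ P_I(y)\in a_I+\mathbb Z^I}\frac1{J(DP(y))}.$$

Average over $a\in[0,1]^d$. By the area formula, the inner sum has mean

$$\int_{T_I}\frac{\operatorname{Jac}(P_I|_{T_I})}{J(DP)}\,d\mathcal H^{|I|}\le\mathcal H^{|I|}(T_I)\le C .$$

Some $a$ therefore gives the claimed bound. ∎

The next lemma is where agreement between the two systems enters.

**Lemma 2.** *Let $g=(g_1,g_2):Q\to\mathbb R^N\times\mathbb R^N$ be $C^s$, with $\|D^sg\|\le1$. Define*

$$W(y)=\begin{cases}1/J(Dg_1(y))&\text{if }|g_1(y)-g_2(y)|\le1,\\ 1/J(Dg(y))&\text{otherwise.}\end{cases}$$

*There are finitely many $C^s$ maps $\phi_i:Q\to Q$ and weights $w_i\ge0$ such that*

$$\|\phi_i\|_s\le1,\qquad\|g\circ\phi_i\|_s\le1,\qquad\sum_iw_i\le C,$$

*and every $y\in Q$ lies in some $\phi_i(Q)$ with $w_i\ge W(y)$.*

*Proof.* Let $P=(P_1,P_2)$ be the Taylor polynomial of $g$ of degree $s-1$ at $0$. The map $g-P$ and its derivatives up to order $s$ are bounded by some $C_0=C_0(N,s)$. Hence $J(DP)\le CJ(Dg)$ and $J(DP_1)\le CJ(Dg_1)$.

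Apply Lemma 1 to $P$ and to $P_1$, and form the nonempty sets of two kinds:

- $X=Q\cap P^{-1}(B)$ for $B$ in the first grid, with weight $C\max_X 1/J(DP)$;
- $X=\{y\in Q\cap P_1^{-1}(B):|P_1(y)-P_2(y)|\le1+2C_0\}$ for $B$ in the second grid, with weight $C\max_X1/J(DP_1)$.

The total weight is bounded by a constant, and every $y$ belongs to a set of weight at least $W(y)$. Each $X$ is compact and semialgebraic of bounded complexity, and $P(X)$ has diameter at most $C$.

Apply (F2), with $r=s+1$, to the graph of $P|_X$, translated and scaled by a constant to fit in a unit cube. Add dummy variables if its dimension is less than $N$. The resulting maps extend to $C^s$ maps on $Q$. We obtain at most $C$ maps $\phi:Q\to X$ that cover $X$, with $\|\phi\|_s,\|P\circ\phi\|_s\le C$. The chain rule applied to $(g-P)\circ\phi$ gives $\|g\circ\phi\|_s\le C$.

Subdividing $Q$ into a bounded number of cubes reduces these bounds to $1$. Give each resulting map the weight of $X$. ∎

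### C. Comparing the Two Systems

Call a pair $(m,\rho)$, with $m\ge1$ an integer and $\rho>0$, *admissible* if

$$4\,s!\,(1+c)\,mL^m\rho\le1 .$$

Fix such a pair, and times $0=n_0<n_1<\cdots$ with gaps $m_j=n_j-n_{j-1}\le m$. Let $Z_n=(f^n,\hat f^n)$. Define positive definite matrices, depending on the start state, by $H_0=(DZ_0)^TDZ_0=2I$ and

$$H_j=\gamma^{2m_j}H_{j-1}+(DZ_{n_j})^TDZ_{n_j},\qquad \tilde H_j=\gamma^{2m_j}H_{j-1}+(Df^{n_j})^TDf^{n_j}.$$

Thus $\tilde H_j\preceq H_j$, and $\tilde H_j$ omits the model's latest Jacobian. Put $h_j=\sqrt{\det H_j}$ and

$$\xi_j=\begin{cases}\sqrt{\det H_j/\det\tilde H_j}&\text{if }e_{n_j}\le\rho,\\1&\text{otherwise.}\end{cases}$$

Then $\xi_j\ge1$. A *chart of level $j$* is a $C^s$ map $\psi:Q\to Q$ such that

$$\|Z_{n_j}\circ\psi\|_s\le\rho,\qquad D\psi^T(H_j\circ\psi)D\psi\preceq2\rho^2I .$$

For a Borel function $\varphi\ge0$ on $Q$, set

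$$[\varphi]_j=\sup_\psi\ \rho^{-N}\int_{\psi(Q)}\varphi\,h_j\,dx,$$

where the supremum is over all charts of level $j$.

**Lemma 3.** *There is $K=K(N,s)\ge1$ such that*

$$[1]_j\le K,\qquad\int_Q\varphi\le K[\varphi]_0,\qquad[\xi_j\varphi]_{j-1}\le K[\varphi]_j .\tag{2}$$

*Consequently, $\int_Q\xi_1\cdots\xi_p\le K^{p+2}$ for every $p$.*

*Proof.* For a chart of level $j$, the area formula gives

$$\int_{\psi(Q)}h_j\le\int_Q(h_j\circ\psi)|\det D\psi|\le(2\rho^2)^{N/2}.$$

This is the first inequality. For the second, split $Q$ into $\lceil2/\rho\rceil^N\le(3/\rho)^N$ equal cubes. The homotheties onto these cubes are charts of level $0$, and $h_0\ge1$.

For the third, let $\psi$ be a chart of level $j-1$. The product maps $F_k=f_k\times\hat f_k$ satisfy the same derivative bounds as their factors. By Faà di Bruno's formula,

$$\|F_k\circ z\|_s\le L\|z\|_s+s!\,c\,\|z\|_s^2\qquad\text{when }\|z\|_s\le1.$$

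While $\|z\|_s\le2L^m\rho$, admissibility bounds the right side by $L(1+\frac1{2m})\|z\|_s$. Since $(1+\frac1{2m})^m<2$, induction gives $\|Z_{n_j}\circ\psi\|_s\le2L^{m_j}\rho$.

Split $Q$ into $\lceil2\gamma^{m_j}\rceil^N\le3^N\gamma^{Nm_j}$ equal cubes. Let $\sigma$ be $\psi$ composed with the homothety onto one of them, and put $g=\rho^{-1}Z_{n_j}\circ\sigma$. Because $\gamma^s=L$, we have $\|D^sg\|\le1$. With $G=\gamma^{2m_j}H_{j-1}\circ\sigma$ and $U=D\sigma/\rho$, we also have

$$U^TGU\preceq\tfrac12I.\tag{3}$$

Take $\phi_i$ and $w_i$ from Lemma 2. Each $\sigma\circ\phi_i$ is a chart of level $j$. The first condition is $\|g\circ\phi_i\|_s\le1$. The quadratic form in the second is at most $(\frac12+1)\rho^2I$, by (3) and the bounds on $D\phi_i$ and $D(g\circ\phi_i)$.

Inequality (3) gives $\|G^{1/2}U\|\le1$, hence $UU^T\preceq G^{-1}$. For any matrix $M$ with $N$ columns, it follows that

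$$J(MU)^2=\det(I+MUU^TM^T)\le\det(I+MG^{-1}M^T)=\frac{\det(G+M^TM)}{\det G}.$$

Let $x=\sigma(y)$. If $e_{n_j}(x)\le\rho$, use $M=Df^{n_j}(x)$, so that $MU=Dg_1(y)$ and $G+M^TM=\tilde H_j(x)$. Otherwise use $M=DZ_{n_j}(x)$, so that $MU=Dg(y)$ and $G+M^TM=H_j(x)$. Both cases give

$$\xi_j(x)h_{j-1}(x)\le\gamma^{-Nm_j}W(y)\,h_j(x).$$

By the covering property in Lemma 2,

$$\int_{\sigma(Q)}\varphi\,\xi_jh_{j-1}\le\gamma^{-Nm_j}\sum_iw_i\int_{\sigma\phi_i(Q)}\varphi\,h_j\le C\gamma^{-Nm_j}\rho^N[\varphi]_j .$$

Summing over the maps $\sigma$ cancels the factor $\gamma^{-Nm_j}$ and proves the third inequality. Iterating (2) gives the last assertion. ∎

This cancellation is the reason that the leading term of the threshold does not depend on the dimension.

### D. Main Results

Let $0<\epsilon\le\epsilon_0=1/(4\,s!\,(1+c)L)$. From now on $\rho=\epsilon$, and $m$ is the largest integer for which $(m,\epsilon)$ is admissible. Put

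$$\kappa=\ln(2K),\qquad\omega=\omega(\epsilon)=\frac\kappa m\sim\frac{\kappa\ln L}{\ln(1/\epsilon)}\quad(\epsilon\to0).$$

Define the true system's sensitivity envelope and the model's excess growth rate by

$$S_n(x,v)=\max_{0\le k\le n}\gamma^{n-k}|Df^k(x)v|,\qquad E_n(x)=\frac1n\ln^+\max_{|v|=1}\frac{|D\hat f^n(x)v|}{S_n(x,v)},$$

where $\ln^+=\max\{\ln,0\}$. For instance, if $\|Df^k(x)\|\le Ae^{\lambda k}$ for $k\le n$, then

$$\tfrac1n\ln\|D\hat f^n(x)\|\le\max\{\lambda,\ln\gamma\}+E_n(x)+\tfrac1n\ln A .$$

**Theorem 2 (finite horizon).** *Let $n\ge1$.*

*(a) For every $\delta>0$, outside a set of start states of volume at most $\delta$, the condition $t(x,\epsilon)\ge n$ implies*

$$|D\hat f^n(x)v|\le\frac{e^{3\kappa}}\delta\,e^{\omega n}S_n(x,v)\qquad\text{for all }v .$$

*(b) Without any condition on $t(x,\epsilon)$,*

$$\int_QE_n\le\omega+\frac{3\kappa}n+\frac{\ln(1/\epsilon)}{\epsilon^2}\,\mathcal L_n .$$

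*In particular, if $\mathcal L_n\le\ell\le\epsilon_0^3$, then $\int_QE_n\le3\kappa/n+O(1/\ln(1/\ell))$, with an implied constant depending only on $N,s,L,c$.*

*Proof.* Take $p=\lceil n/m\rceil$ and $n_j=\min\{jm,n\}$ for $j\le p$. Write $|v|_j^2=v^TH_jv$. Let $\zeta_j=\xi_j$ if $e_{n_j}\le\epsilon$, and $\zeta_j=1/\epsilon$ otherwise. We claim that

$$|v|_j^2\le\zeta_j^2\left(\gamma^{2m_j}|v|_{j-1}^2+|Df^{n_j}v|^2\right).$$

In the first case, the eigenvalues of $\tilde H_j^{-1}H_j$ are at least $1$ and have product $\xi_j^2$, so $H_j\preceq\xi_j^2\tilde H_j$. In the second case, use $|DZ_{n_j}v|\le L^m|v|_{j-1}$ and $2L^m\le1/\epsilon$.

Since $\zeta_j\ge1$, iterating the claim gives, for $0\le k\le p$,

$$|v|_p^2\le\prod_{j=k+1}^p\zeta_j^2\cdot\Big(\gamma^{2(n_p-n_k)}|v|_k^2+\sum_{j=k+1}^p\gamma^{2(n_p-n_j)}|Df^{n_j}v|^2\Big).\tag{4}$$

Let $b(x)$ count the indices $j$ with $e_{n_j}(x)>\epsilon$, and put $Y=\sqrt{p+2}\,\xi_1\cdots\xi_p\ge1$. Inequality (4) with $k=0$ yields

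$$|D\hat f^nv|\le|v|_p\le\epsilon^{-b}\,Y\,S_n(\cdot,v).$$

By Lemma 3, $\int_QY\le2^pK^{p+2}\le e^{\omega n+3\kappa}$.

If $t(x,\epsilon)\ge n$, then $b(x)=0$, so Markov's inequality gives (a). For (b), integrate $nE_n\le\ln Y+b\ln(1/\epsilon)$. Apply Jensen's inequality to the first term, and $\int_Qb\le n\mathcal L_n/\epsilon^2$ to the second. The final assertion follows by taking $\epsilon=\ell^{1/3}$. ∎

Letting $n\to\infty$ in Theorem 2 would compare the exponents only up to $\omega$. To remove this error, we pay $\omega$ per step only on a short final portion of the trajectory.

**Theorem 3 (exact agreement).** *Let $\tau=(\ln L)/s+\omega(\epsilon)$. For almost every $x\in Q$ such that $e_n(x)\le\epsilon$ for all large $n$,*

$$\max\{\lambda_{\hat f}(x,v),\tau\}=\max\{\lambda_f(x,v),\tau\}\qquad\text{for all }v\ne0 .$$

*Thus the exponents above $\tau$ agree, with their multiplicities. For every $a\ge\tau$, the two systems have the same subspace of directions with exponent at most $a$.*

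*Proof.* Take $n_j=jm$ for all $j$. Fix an integer $q\ge1$. Repeat the construction of Section IV-C with gaps $qm$ and a scale $\rho'$ so small that $(qm,\rho')$ is admissible and $qL^{2qm}\rho'^2\le\epsilon^2$. Mark its objects with primes. Explicitly,

$$H_j=\sum_{l=0}^j\gamma^{2m(j-l)}(DZ_{lm})^TDZ_{lm},\qquad H'_i=\sum_{l=0}^i\gamma^{2qm(i-l)}(DZ_{lqm})^TDZ_{lqm}.$$

We have $|DZ_{(lq+r)m}v|\le L^{qm}|DZ_{lqm}v|$ for $0\le r<q$. Therefore

$$H'_i\preceq H_{qi}\preceq qL^{2qm}H'_i .$$

Every primed chart of level $i$ is thus an unprimed chart of level $qi$, and

$$[\varphi]'_i\le(\epsilon/\rho')^N[\varphi]_{qi}.$$

Apply the primed version of (2) for $i$ levels, discarding the factors $\xi'_j\ge1$. Then apply the unprimed version for the remaining levels. The constant $K$ is the same in both, so for $qi\le p$,

$$\int_Q\prod_{j=qi+1}^p\xi_j\le(\epsilon/\rho')^NK^{2+i+p-qi}.$$

By Markov's inequality and the Borel–Cantelli lemma, almost every $x$ has the following property. For every $q$, all sufficiently large $p$ and all $0\le i\le p/q$,

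$$\prod_{j=qi+1}^p\xi_j(x)\le p^3K^{i+p-qi}.\tag{5}$$

Fix such an $x$, with $e_n(x)\le\epsilon$ for large $n$, and any $v\ne0$. Put

$$\chi=\limsup_{p\to\infty}\frac1{pm}\ln|v|_p .$$

This number is finite. It is at least $\lambda_f(x,v)$ and $\lambda_{\hat f}(x,v)$, because a vector grows by at most $L^m$ within a block. If neither exponent exceeds $\tau$, there is nothing to prove. Otherwise $\chi>\ln\gamma+\omega$.

Fix $\theta\in(0,1)$, and take $i=\lfloor(1-\theta)p/q\rfloor$ and $k=qi$. For large $p$, we have $\zeta_j=\xi_j$ for all $j>k$. Insert (5) into (4), take logarithms, divide by $2pm$, and let $p\to\infty$. Since $\ln K\le m\omega$,

$$\chi\le\frac\omega q+\theta\omega+\max\{\theta\ln\gamma+(1-\theta)\chi,\ \ln\gamma,\ \lambda_f(x,v)\}.$$

Let $q\to\infty$. As $\chi>\ln\gamma+\omega$, each of the first two entries of the maximum is less than $\chi-\theta\omega$. Hence $\chi\le\theta\omega+\lambda_f(x,v)$.

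Letting $\theta\to0$ gives $\lambda_{\hat f}(x,v)\le\chi\le\lambda_f(x,v)$. Exchanging the two systems gives equality. The exceptional set does not depend on $v$. ∎

**Corollary 1.** *At almost every $x$ with $e_n(x)\to0$, Theorem 3 holds with $\tau=(\ln L)/s$. If the assumptions hold for every $s$, with $c$ depending on $s$, it holds there with $\tau=0$.*

*Proof.* Let $\epsilon\to0$ along a sequence, and then let $s\to\infty$. ∎

**Corollary 2.** *Let $(y_n)$ be any sequence of states. Almost every $x\in Q$ with $|\hat f^n(x)-y_n|\le\epsilon$ for all large $n$ satisfies $\lambda_{\hat f}(x)\le(\ln L)/s+\omega(\epsilon)$.*

*Proof.* Apply Theorem 3 to the constant maps $f_n\equiv y_n$. ∎

Corollary 2 needs no smoothness of the robot. It applies whenever the true trajectories, possibly with contacts, settle into a narrow tube and the model tracks them.

## V. Algorithm

The symmetry of Theorem 2 gives a test for the sensitivity of the real robot, whose Jacobian is not observed. Fix a trained model, a horizon $n$, and constants $A\ge1$ and $\Gamma\ge\gamma$.

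> **Algorithm 1: Held-Out Sensitivity Test**
> 1. Draw $M$ independent uniform start states, not used in training.
> 2. From each, execute $\mu_1,\dots,\mu_n$ on the robot and on the model.
> 3. Mark a start state $x$ if $t(x,\epsilon)<n$, or if $\|D\hat f^k(x)\|>A\Gamma^k$ for some $k\le n$.
> 4. Return the marked fraction $\hat p$.

**Corollary 3.** *Let $\alpha,\delta\in(0,1)$. With probability at least $1-\alpha$, the true system satisfies*

$$\|Df^n(x)\|\le e^{3\kappa}A\,\delta^{-1}(e^\omega\Gamma)^n$$

*outside a set of volume at most $\hat p+\delta+\sqrt{\ln(1/\alpha)/(2M)}$.*

*Proof.* Hoeffding's inequality bounds the volume of start states that would be marked. On the others, apply Theorem 2(a) with the systems exchanged. ∎

The number of trajectories does not depend on the horizon, and no two start states need to be close.

## VI. Evaluation

We evaluate the results against explicit systems, to see which hypotheses and constants are necessary.

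**One-step accuracy is not enough.** Let $f$ be smooth on $\mathbb R$, with $f(x)=x$ for $x\le1$, $1\le f'\le L$ everywhere, and $f'=L$ for $x\ge2$. Put $\hat f=f+\epsilon$. The one-step error is $\epsilon$, and all derivatives agree. Yet $\lambda_f=0$ and $\lambda_{\hat f}=\ln L$ throughout $[0,1]$.

**One trajectory is not enough.** Divide time into rounds. Round $j$ consists of one special step followed by $j$ steps $x\mapsto Lx$. Let the special step be $x\mapsto0$ for the truth and $x\mapsto\epsilon\sin x$ for the model. The maps are $\epsilon$-close with all their derivatives, and the trajectories from $0$ coincide. Yet $\lambda_f(0)=-\infty$ and $\lambda_{\hat f}(0)=\ln L$. A null set must therefore be excluded in Theorem 3.

**The threshold is optimal.** The construction below uses oscillation at a small scale followed by expansion, as in the examples of [7], [10].

**Theorem 4.** *Fix $N,s,L,c$. Let $\lambda_1\ge\dots\ge\lambda_N$ and $\hat\lambda_1\ge\dots\ge\hat\lambda_N$ be real numbers not exceeding $\ln L$. The following are equivalent.*

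*(a) For every $\epsilon>0$, there are systems satisfying the assumptions that have these two spectra, and $t(x,\epsilon)=\infty$, on a set of positive volume.*

*(b) $\max\{\lambda_i,(\ln L)/s\}=\max\{\hat\lambda_i,(\ln L)/s\}$ for every $i$.*

*When (b) holds, the set can have full volume in $Q$, and the one-step error can be at most $\epsilon$ everywhere.*

*Proof.* Theorem 3, with $\epsilon\to0$, shows that (a) implies (b).

For the converse, put $a=\min\{1,c,\epsilon/(2\sqrt N)\}$. Given $\lambda\le(\ln L)/s$, define a scalar system in rounds. Round $j$ consists of the step

$$x\mapsto aL^{-j}\sin(e^{\lambda j}x+\theta_j),\tag{6}$$

followed by $j$ steps $x\mapsto Lx$. The derivatives of (6) of orders $1,\dots,s$ are bounded by $a$. After the first step, every trajectory stays in $[-a,a]$.

Choose the phases $\theta_j$ independently and uniformly in $[0,2\pi]$, and fix a start state. The state $x_j$ entering round $j$ depends only on earlier phases. The angles $\alpha_j=e^{\lambda j}x_j+\theta_j$ are therefore independent and uniform modulo $2\pi$. The derivative across round $j$ is $ae^{\lambda j}\cos\alpha_j$.

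The function $\ln|\cos|$ is integrable. By the strong law of large numbers, the logarithm of the absolute derivative after $R$ rounds is almost surely $\lambda R^2/2+O(R)$. These rounds take $R^2/2+O(R)$ steps. Within the next round, the logarithm rises by at most $(R+2)\ln L$. The exponent is thus $\lambda$ almost surely. By Fubini's theorem, almost every choice of phases gives exponent $\lambda$ at almost every start state.

Now take products of $N$ scalar systems. If $\lambda_i=\hat\lambda_i>(\ln L)/s$, use $x\mapsto e^{\lambda_i}x$ in coordinate $i$ of both systems. In each other coordinate, use (6) with $\lambda_i$ for the truth and $\hat\lambda_i$ for the model. Choose phases that work for all of these finitely many scalar systems.

The products satisfy the assumptions. Their Jacobians are diagonal, so they have the prescribed spectra almost everywhere. Both the trajectory error and the one-step error are at most $2a\sqrt N\le\epsilon$. ∎

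The same construction shows that $\gamma$ cannot be lowered in Theorem 2. Take $\lambda=\ln\gamma$ for the model, and replace (6) by the zero map for the truth.

The construction also works for $s=1$, where it realizes every pair of spectra up to $\ln L$. A Lipschitz bound alone thus gives no guarantee. This bears on the choice of activation. A residual tanh network satisfies our assumptions for every $s$, whereas the SELU layer used in [1] has a discontinuous derivative.

## VII. Conclusion

Trajectory accuracy constrains the derivatives of a smooth model over arbitrarily long horizons. At almost every start state that is tracked forever, it determines the exponents and their directions above a threshold that tends to $(\ln L)/s$. It determines nothing below $(\ln L)/s$.

Some limitations remain. Tracking a chaotic system forever is a strong requirement, so Theorem 2 is the relevant statement in that case. The constant $\kappa$ comes from the algebraic lemma and we have not estimated it; only Theorem 1 is numerically explicit. We also leave open whether $\omega(\epsilon)$ can be removed from Theorem 3 at a fixed small tolerance, and what holds when start states are drawn from an attractor of zero volume.
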